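# On the Worst-Case Rates of Multi-block Learning-based Iterations with an Objective Test for Convex Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned module can be inserted into proximal gradient descent by accepting its proposal only when the objective does not increase. Liu et al. analyzed this "explicit momentum" policy for one block of unknowns, and used an error-control policy for several blocks. We determine what the explicit policy guarantees for $N\ge2$ cyclically updated blocks, with a least-squares fidelity, convex priors and a step size of order $1/L$. Over all modules and all dimensions, with the radius of the initial sublevel set fixed, the worst objective gap after $k$ sweeps has exact order $k^{-N/(3N-4)}$. For strongly convex priors with condition number $\kappa$, halving the gap takes order $\kappa^{2-2/N}$ sweeps in the worst case. Thus the classical rates survive for two blocks, and every further block worsens the exponent. One fixed linear module attains the lower bounds. Under the same assumptions, error control keeps the classical rates for every $N$. We also show that bounded cyclic block minimization with subgradient tolerance $\varepsilon$ has a worst-case average error of order $\varepsilon^{N/(2N-2)}$ on these problems.

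**Index Terms.** Learning-based iteration, block coordinate descent, lower bounds, inverse problems.

## 1 Introduction

Many inverse problems ask for several components to be recovered from one linear observation. Examples include cartoon–texture separation and sparse plus low-rank decomposition. With unknowns $\mathfrak X=(\mathbf x_1,\dots,\mathbf x_N)$, the usual model is

$$\min_{\mathfrak X}\ \Psi(\mathfrak X):=f(\mathfrak X)+\sum_{n=1}^N g_n(\mathbf x_n),\qquad f(\mathfrak X)=\frac12\Big\|\sum_{n=1}^NA_n\mathbf x_n-\mathbf y\Big\|^2, \tag{1}$$

where $g_n$ is the prior of the $n$-th component. For convex priors, cyclic Proximal Gradient (PG) steps reduce the objective gap as $O(1/k)$. The number of blocks affects only the constant [2], [3].

Liu et al. [1] proposed the Flexible Iterative Modularization Algorithm (FIMA) to combine PG with arbitrary learned modules. A module makes a proposal, a test accepts or rejects it, and a PG step refines the outcome. Their explicit momentum policy (eFIMA) compares objective values. Their implicit policy (iFIMA) checks a first-order error. The explicit policy is simpler and runs faster in their experiments, but only error control is used in their multi-block method (mFIMA).

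This raises the question of how much of the guarantee for eFIMA extends to several blocks. Without convexity, Powell's example [4] rules out convergence to critical points, even for modules that minimize each block exactly. That example says nothing about convex instances of (1), where exact block minimization has rate $O(1/k)$ [3].

We answer the question for (1) with convex priors, a coercive objective and $N\ge2$. Our contributions are as follows.

1. With a step size of order $1/L$, the blockwise explicit policy has worst-case rate $\Theta(k^{-N/(3N-4)})$. With strongly convex priors, its worst-case halving time is $\Theta(\kappa^{2-2/N})$. The upper bounds hold for all modules. The lower bounds use a linear module, in a dimension that grows with $k$ or $\kappa$.
2. On one fixed three-block instance with Kurdyka–Łojasiewicz (KŁ) exponent $1/2$, suitable modules slow the explicit policy to $1/k$. Error control converges linearly on that instance, and keeps the classical rates on all the convex instances above.
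3. For bounded cyclic block minimization with subgradient tolerance $\varepsilon$, the long-run average gap has sharp order $\varepsilon^{N/(2N-2)}$. This statement involves no learned module.

## 2 Related Work

### 2.1 Classical Block Solvers

Beck and Tetruashvili [2] proved the $O(1/k)$ rate for cyclic block gradient methods. Hong et al. [3] covered composite objectives and exact block minimization without blockwise strong convexity. Later work studies how the constants depend on the number of blocks [5], [6], [7]. A qualitative difference between two and three blocks is well known for nonconvex Gauss–Seidel methods [4], [8].

Inexact block updates were analyzed in [9] for random orders, and by Maia, Gutman and Hughes [10] for cyclic orders. The latter is the closest quantitative work. It allows an additive error $\delta$ in the value of each proximal subproblem and obtains an error floor of order $\sqrt\delta$. Its proximal term ties the displacement of a block to the decrease of the objective, whereas an objective test gives no such control. We know of no earlier sharp rates for the setting studied here.

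### 2.2 Safeguarded Learning-based Methods

Besides FIMA, there are safeguards based on fixed-point residuals [11], on comparison with a fallback optimizer [12], and on bounded deviations from a classical step [13]. They act on the whole variable. The loss identified here comes from applying the test and the refinement to one block at a time.

### 2.3 Frequency-Domain Tools

Our upper bound combines convexity inequalities between distant iterates. This is the multiplier method of Zames and Falb [14], applied to optimization algorithms in [15]. Our lower bound interpolates a convex function through a prescribed cycle, in the tradition of [16], [17]. What is new is a multiplier of fractional order $1-2/N$, together with a cycle showing that this order is exact.

## 3 The Main Results

Throughout, the spaces are finite-dimensional, $N\ge2$, and $\|A_n\|^2\le L$. Each $g_n$ is proper, lower semicontinuous and convex, and $\Psi$ is coercive. The step size satisfies $0<\gamma\le1/L$, and $\Psi(\mathfrak X^0)<\infty$.

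Fix a minimizer $\mathfrak X^*$ with value $\Psi^*$. Let $R$ be an upper bound for $\|\mathfrak X-\mathfrak X^*\|$ on the set $\{\Psi\le\Psi(\mathfrak X^0)\}$. The *strongly convex case* means that every $g_n$ is $\sigma$-strongly convex with $0<\sigma\le L$, and then $\kappa=L/\sigma$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $N$. All proofs are in the Appendix.

### 3.1 Blockwise Modularization

While block $n$ is being updated, $\mathfrak X[u]$ denotes the current state with that block replaced by $u$. We write $\partial_n\Psi=\nabla_nf+\partial g_n$. The following scheme puts the test of eFIMA into the loop of mFIMA. This combination is not analyzed in [1].

> **Algorithm 1: Multi-block FIMA with explicit momentum**
>
> In each sweep, for $n=1,\dots,N$:
> 1. Compute a proposal $u=\mathcal A_n(\mathfrak X)$.
> 2. Set $v=u$ if $\Psi(\mathfrak X[u])\le\Psi(\mathfrak X)$, and $v=\mathbf x_n$ otherwise.
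> 3. Replace $\mathbf x_n$ by $\operatorname{prox}_{\gamma g_n}\big(v-\gamma\nabla_nf(\mathfrak X[v])\big)$.

The modules $\mathcal A_n$ are arbitrary and may depend on the whole history. Let $\mathfrak X^k$ be the state after $k$ sweeps, and let $\Delta^k=\Psi(\mathfrak X^k)-\Psi^*$.

### 3.2 Explicit Momentum: The Exact Rates

The first theorem is a guarantee that does not depend on the modules.

**Theorem 1.** *For all modules and all $k\ge1$, Algorithm 1 satisfies*

$$\Delta^k\le C\,\frac{R^2}{\gamma}\,k^{-N/(3N-4)}.$$

*In the strongly convex case it also satisfies $\Delta^k\le2\Delta^0\exp\big(-ck(\gamma\sigma)^{2-2/N}\big)$.*

The second theorem shows that neither exponent can be improved.

**Theorem 2.** *Fix $N\ge2$, $L>0$ and $0<\gamma\le1/L$.*

*(a) For every $k\ge1$ and $R>0$, there are an instance, a starting point and modules for which Algorithm 1 has $\Delta^k\ge cLR^2k^{-N/(3N-4)}$.*

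*(b) For every $\kappa\ge C$, there are a strongly convex instance, a starting point and modules with $\Delta^k\ge\Delta^0\exp(-Ck/\kappa^{2-2/N})>0$ for all $k$.*

*In both parts the priors are finite and semi-algebraic. Every proposal is obtained by applying one fixed linear map to the current block, and every proposal is accepted.*

| Blocks | Gap after $k$ sweeps | Halving time | Error floor (Sec. 4) |
|---|---|---|---|
| $2$ | $k^{-1}$ | $\kappa$ | $\varepsilon$ |
| $3$ | $k^{-3/5}$ | $\kappa^{4/3}$ | $\varepsilon^{3/4}$ |
| $4$ | $k^{-1/2}$ | $\kappa^{3/2}$ | $\varepsilon^{2/3}$ |
| $N$ | $k^{-N/(3N-4)}$ | $\kappa^{2-2/N}$ | $\varepsilon^{N/(2N-2)}$ |

**Remark 1.** The exponents have a geometric origin. List the updated blocks in the order in which they are computed. The residual is then a moving sum of $N$ terms, with transfer function $S(z)=(1-z^N)/(1-z)$. On the unit circle, the phase of $S$ exceeds $\pi/2$ by up to $(1-2/N)\pi/2$. A fractional difference of order $1-2/N$ is just enough to compensate for this excess. The binomial coefficients of that difference give both the weights in the upper bound and the spectrum of the cycle in the lower bound.

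**Remark 2.** For $N\ge3$, each block of the hard instance has an observed channel and a channel in the null space of $A_n$. In suitable coordinates, the module shifts both channels cyclically by one position and rescales them. The blocks have dimension $O(k^{N/(3N-4)})$ in (a) and $O(\kappa)$ in (b). The proximal maps are second-order cone programs.

### 3.3 Loss of the KŁ Rate

The rates in [1, Corollaries 1 and 2] are stated through the KŁ property. The exponent $1/2$ corresponds to the inequality

$$\operatorname{dist}(0,\partial\Psi(\mathfrak X))^2\ge2\sigma\,(\Psi(\mathfrak X)-\Psi^*). \tag{2}$$

With one block, (2) makes the objective values of eFIMA converge linearly. This fails with three blocks.

**Proposition 1.** *Let $N=3$ and $L=1$. There is a coercive, convex, semi-algebraic instance of (1) on $\mathbb R^{15}$ that satisfies (2) everywhere for some $\sigma>0$ and has the following property. For every $\gamma\in(0,1)$, there are modules and a starting point for which Algorithm 1 has $\Delta^k=\Theta(1/k)$ and $\{\mathfrak X^k\}$ does not converge.*

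### 3.4 Error Control

The method mFIMA replaces Step 2 as follows. It computes

$$\tilde u=\operatorname{prox}_{\gamma g_n}\big(u-\gamma\nabla_nf(\mathfrak X[u])-\gamma\mu(u-\mathbf x_n)\big),$$

together with the subgradient $e\in\partial_n\Psi(\mathfrak X[\tilde u])$ that this proximal step provides. It sets $v=\tilde u$ if

$$\|e+\mu(\tilde u-\mathbf x_n)\|\le\vartheta\|\tilde u-\mathbf x_n\|, \tag{3}$$

and $v=\mathbf x_n$ otherwise. The parameters may change at every update, and [1] requires $2\vartheta<\mu$.

**Proposition 2.** *Under our standing assumptions, suppose that $0\le\vartheta\le\mu$ at every update. Then, for all modules and $k\ge1$, mFIMA satisfies $\Delta^k\le CR^2/(\gamma k)$. If (2) holds, as it does in the strongly convex case, then $\Delta^k\le(1+c\gamma\sigma)^{-k}\Delta^0$.*

Hence error control has strictly better worst-case exponents than explicit momentum whenever $N\ge3$.

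**Remark 3.** Convexity matters for the test (3). The proof of [1, Proposition 1] treats a stationary point of an auxiliary function as a global minimizer, which is not valid in general. For example, take one block, $f=0$, $g$ the indicator of $\{-1,1\}$, $\gamma=1$, $\mu=1/4$ and $u=-\mathbf x$. Then $\tilde u=-\mathbf x$, the left side of (3) vanishes, and the iterates alternate forever. So the whole-sequence conclusion of [1, Theorem 2] needs a further hypothesis. Our proofs use neither of these two statements.

## 4 Application to Inexact Block Minimization

Block subproblems are often solved by an inner method that stops at a small optimality residual. Consider any sequence of cyclic block updates such that

$$\operatorname{dist}(0,\partial_n\Psi(\mathfrak X))\le\varepsilon\quad\text{immediately after each update of block }n. \tag{4}$$

Define its *error floor* $E$ as the upper limit of the running average of $\Psi-\Psi^*$ over the updates, omitting the first sweep. For a monotone method, $E$ is the limiting gap.

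**Corollary 1.** *Suppose that (4) holds and that the iterates stay within distance $R$ of $\mathfrak X^*$.*

*(a) If $0<\varepsilon\le LR$, then $E\le CLR^2\big(\varepsilon/(LR)\big)^{N/(2N-2)}$.*

*(b) In the strongly convex case, $E\le C\kappa^{1-2/N}\varepsilon^2/\sigma$.*

*For small $\varepsilon/(LR)$ in (a), and large $\kappa$ in (b), these bounds are attained up to factors depending only on $N$, in a suitable dimension, by sequences with constant objective value.*

## 5 Conclusion

For least-squares problems with convex priors, the explicit momentum policy extends to two blocks with the classical rates $1/k$ and $\kappa$. For more blocks it has the exact worst-case rates of Theorems 1 and 2, while error control avoids the loss. These results describe what the test alone can guarantee, and a particular trained module may do much better. We have not determined the best constants or the worst-case rate in a fixed dimension.

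## Appendix: Proofs

### A.1 Preliminaries

Put $\alpha=1-2/N\in[0,1)$, so that $1+\alpha=(2N-2)/N$ and $1+2\alpha=(3N-4)/N$. Complex powers use the principal branch. We need the binomial series

$$1-(1-\xi)^\alpha=\sum_{m\ge1}\rho_m\xi^m,\qquad \rho_m=\frac\alpha m\prod_{i=1}^{m-1}\Big(1-\frac\alpha i\Big). \tag{5}$$

Here $0\le\rho_m\le m^{-1-\alpha}$ and $\sum\rho_m\le1$. For $\alpha>0$ the identity holds on the closed unit disc. By concavity, $\sin(\alpha x)\ge\alpha\sin x$ on $[0,\pi]$.

**Indexing.** Number the block updates $j=1,2,\dots$, and read the subscripts of $A_j$, $g_j$ and $\partial_j$ modulo $N$. Let $x_j$ be the block computed by update $j$, and let $x_{1-N},\dots,x_0$ be the initial blocks. Let $X_j$ be the state after update $j$, and put $\Psi_j=\Psi(X_j)$. Thus $\mathfrak X^k=X_{Nk}$. Write $v_j$ for the point $v$ of update $j$, and $V_j$ for the state $X_j$ with $x_j$ replaced by $v_j$.

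**Normalization for the upper bounds.** Multiplying $\Psi$ by $\gamma$, we may assume $\gamma=1$ and $\|A_n\|\le1$. This replaces $\sigma$ by $\gamma\sigma$. Let $r^*=\sum A_n\mathbf x_n^*-\mathbf y$. Translate $\mathfrak X^*$ to the origin and replace $g_n$ by

$$x\mapsto g_n(\mathbf x_n^*+x)-g_n(\mathbf x_n^*)+\langle A_n^\top r^*,x\rangle .$$

Moving a linear term from the fidelity to the prior does not change a PG step. Since $-A_n^\top r^*\in\partial g_n(\mathbf x_n^*)$, we may therefore assume $\mathbf y=0$, $\Psi^*=0$ and $g_n\ge g_n(0)=0$. Set

$$w_j=A_jx_j,\qquad r_j=w_j+w_{j-1}+\dots+w_{j-N+1}.$$

If $e\in\partial_n\Psi(X)$ and $X'$ is obtained by adding $\zeta$ to block $n$ of $X$, convexity of $g_n$ gives

$$\Psi(X')\ge\Psi(X)+\langle e,\zeta\rangle+\tfrac12\|A_n\zeta\|^2. \tag{6}$$

**Lemma 1.** *After Step 3 there is $e_j\in\partial_j\Psi(X_j)$ with $\|e_j\|\le\|v_j-x_j\|$ and*

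$$\Psi(V_j)-\Psi_j\ge\|e_j\|^2+\tfrac12\|A_j(v_j-x_j)\|^2 .$$

*Proof.* Let $B=I-A_j^\top A_j$, so that $0\preceq B^2\preceq B\preceq I$. The optimality condition of the proximal step says that $e_j=B(v_j-x_j)$ belongs to $\partial_j\Psi(X_j)$. Now apply (6). ∎

### A.2 The Upper Bounds

#### A.2.1 A Fractional Multiplier

For $0<\eta\le1$ and $|z|\le1$, define

$$S=\sum_{i=0}^{N-1}z^i,\qquad q=1-z^N,\qquad M=(\eta+q)^\alpha-\alpha\eta^\alpha,\qquad W_0=(1-\alpha)\eta^\alpha .$$

**Lemma 2.** *For $|z|=1$,*

$$\operatorname{Re}\big[\bar S(M+q)\big]\ge W_0|S|^2/N^2-24N\eta^{1+\alpha}.$$

*Proof.* By continuity and conjugation, assume $z=e^{-\mathrm i\omega}$ with $N\omega=\theta+2\pi l$, where $0<\theta\le\pi$ and $l\in\{0,\dots,N-1\}$. Since $S=q/(1-z)$,

$$\psi:=\arg q=\frac{\pi-\theta}2,\qquad \arg S=\psi+\frac{\omega-\pi}2=\frac{\omega-\theta}2,\qquad \operatorname{Re}(\bar Sq)=\frac{|q|^2}2. \tag{7}$$

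Moreover, $M-W_0=\alpha\int_0^1q(\eta+tq)^{\alpha-1}dt$. The integrand lies in the convex sector $\{0\le\arg\le\psi\}$, so $M-W_0$ and $M$ lie in it too.

*Case $l=0$.* Here $-\theta/2\le\arg S\le0$, so $\operatorname{Re}[\bar S(M-W_0)]\ge0$. Since $\omega\le\pi/N$,

$$\operatorname{Re}S\ge\sum_{i=0}^{N-1}\cos(i\pi/N)=1\ge|S|^2/N^2 .$$

The claim follows.

*Case $l\ge1$.* Here $|1-z|\ge2\sin(\pi/(2N))\ge2/N$. Thus $|S|\le N|q|/2$, and $W_0|S|^2/N^2\le\operatorname{Re}(\bar Sq)$. It remains to show that $\operatorname{Re}(\bar SM)\ge-24N\eta^{1+\alpha}$. If $|q|\le6\eta$, this follows from $|S|\le3N\eta$ and $|M|\le8\eta^\alpha$.

Suppose that $|q|>6\eta$. We claim that $\arg M\ge\alpha\psi$, which is trivial for $N=2$. For $N\ge3$, put $t=\eta/q$, so that $M/q^\alpha=(1+t)^\alpha-\alpha t^\alpha$. On the half-plane $\operatorname{Re}t\ge0$, the function $(1+t)^\alpha$ is $\alpha$-Lipschitz, and it is real for real $t$. Hence

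$$\operatorname{Im}(M/q^\alpha)\ge-\alpha|t|\sin\psi+\alpha|t|^\alpha\sin(\alpha\psi)\ge\alpha|t|^\alpha\big(\alpha-|t|^{1-\alpha}\big)\sin\psi .$$

The quantity $\alpha^{1/(1-\alpha)}$ increases with $\alpha$, so it is at least $3^{-3/2}>1/6>|t|$. The right side is therefore nonnegative, which proves the claim. By (7),

$$0\le\arg S-\arg M+\frac\pi2\le(1-\alpha)\psi+\frac\omega2\le\frac{\pi-\theta}N+\frac\theta{2N}+\pi-\frac\pi N\le\pi .$$

Thus $\operatorname{Re}(\bar SM)\ge0$. ∎

**Lemma 3.** *In the normalized problem, consider any $J\ge N$ cyclic updates with $e_j\in\partial_j\Psi(X_j)$ for $1\le j\le J$, and $\|x_j\|\le R$ for $1-N\le j\le J$. Put $\epsilon_j=2R\|e_j\|$. In the strongly convex case one may instead put $\epsilon_j=\|e_j\|^2/(2\sigma)$. There is $C_1\ge1$, depending only on $N$, such that for every $0<\eta\le1$,*

$$\sum_{j=N}^J\Psi_j\le C_1\eta^{-\alpha}\Big(R^2+\sum_{j=1}^J\epsilon_j\Big)+C_1\eta\sum_{j=N}^J\|x_j\|^2. \tag{8}$$

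*Proof.* We have $e_j-A_j^\top r_j\in\partial g_j(x_j)$. With either choice of $\epsilon_j$, the subgradient inequality gives

$$g_j(x_j)+\langle r_j,w_j-A_jx\rangle\le g_j(x)+\epsilon_j\qquad(\|x\|\le R).$$

Define $x'_j=x_j$ for $1\le j\le J$, and $x'_j=0$ for all other integers $j$. Form $w'_j$ and $r'_j$ from this sequence. Then, for all integers $j$ and all $\|x\|\le R$,

$$g_j(x'_j)+\langle r'_j,w'_j-A_jx\rangle\le g_j(x)+\epsilon'_j. \tag{9}$$

Here $\epsilon'_j$ is $\epsilon_j$, extended by zero, plus $2NR^2$ at the boundary indices $1\le j<N$ and $J<j<J+N$. Indeed, $\|r'_j-r_j\|\le NR$ at the first group of indices, and $\|r'_j\|\le NR$ at the second. For $j\le0$ and $j\ge J+N$, the left side of (9) vanishes. Consequently

$$\mathcal E:=\sum_j\epsilon'_j\le4N^2R^2+\sum_{j=1}^J\epsilon_j .$$

Let $G=\sum_jg_j(x'_j)$. Summing (9) over $j$, first with $x=0$ and then with $x=x'_{j-Nm}$, gives

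$$G+\sum_j\langle r'_j,w'_j\rangle\le\mathcal E,\qquad \sum_j\langle r'_j,w'_j-w'_{j-Nm}\rangle\le\mathcal E\quad(m\ge1). \tag{10}$$

By (5) with $\xi=z^N/(1+\eta)$,

$$M+q=W_0+\sum_{m\ge1}W_m(1-z^{Nm}),\qquad W_m\ge0 .$$

Evaluation at $z=0$ shows that $\sum_{m\ge0}W_m\le3$. Add the inequalities (10) with the weights $W_0,W_1,\dots$, and put $\hat w(z)=\sum_jw'_jz^j$. The sequence $r'$ has transform $S\hat w$. Parseval's identity, for normalized arc length on the unit circle, gives

$$W_0G+\int\operatorname{Re}\big[\bar S(M+q)\big]\,\|\hat w\|^2\le3\mathcal E .$$

Lemma 2 now yields

$$W_0\Big(G+N^{-2}\sum_j\|r'_j\|^2\Big)\le3\mathcal E+24N\eta^{1+\alpha}\sum_{j=1}^J\|x_j\|^2 .$$

Finally, $\sum_{j=N}^J\Psi_j\le NG+\frac12\sum_j\|r'_j\|^2$ and $W_0=2\eta^\alpha/N$. Absorbing the terms $\|x_j\|^2$ with $j<N$ into $R^2$ proves (8). ∎

#### A.2.2 Proof of Theorem 1

The test and Lemma 1 give $\|e_j\|^2\le\Psi_{j-1}-\Psi_j$. In particular, all $X_j$ and $V_j$ lie in the initial sublevel set. Hence $\|e_j\|\le2R$, $\|r_j\|\le NR$, and

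$$g_j(x_j)\le\langle e_j-A_j^\top r_j,x_j\rangle\le(N+2)R^2\qquad(j\ge1).$$

It follows that

$$\Delta^1\le C_2R^2,\qquad C_2=N(N+2)+N^2/2. \tag{11}$$

Fix $0<D\le C_2R^2$. Consider $J\ge2N$ consecutive updates that begin at the start of a sweep with gap at most $2D$, and end with gap above $D$. Apply Lemma 3 to them, with $\epsilon_j=2R\|e_j\|$ and $\eta=D/(4C_1C_2R^2)$.

The left side of (8) is at least $JD/2$, and its last term is at most $JD/4$. By Cauchy–Schwarz, $\sum\epsilon_j\le2R\sqrt{2JD}$. With $\Lambda=R^2/D\ge1/C_2$ and $Y=J/\Lambda$, we obtain

$$Y\le C\Lambda^\alpha(1+\sqrt Y).$$

Thus $Y\le C\Lambda^{2\alpha}$. So the gap falls from $2D$ to $D$ within $C\Lambda^{1+2\alpha}$ sweeps. Summing over dyadic values of $D$, the gap is at most $2^{-i}C_2R^2$ after $C2^{i(1+2\alpha)}$ sweeps. Together with (11), this proves the first bound.

In the strongly convex case, $g_j(x)\ge\sigma\|x\|^2/2$ and $\sigma\le1$. Thus $\|x_j\|^2\le2\Psi_j/\sigma$, and we may take $R^2=2\Psi_0/\sigma$. The second choice of $\epsilon_j$ gives $\sum\epsilon_j\le\Psi_0/(2\sigma)$. With $\eta=\sigma/(4C_1)$, the last term of (8) is at most half of the left side. Hence

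$$(J-N+1)\Psi_J\le\sum_{j=N}^J\Psi_j\le C\sigma^{-1-\alpha}\Psi_0 .$$

The gap therefore halves within $C\sigma^{-1-\alpha}$ sweeps. Repeating the argument proves the second bound. ∎

### A.3 The Lower Bounds

Here "large $T$" means that $T$ exceeds a threshold depending only on $N$. Complex vector spaces are regarded as real Euclidean spaces, with $\langle a,b\rangle=\operatorname{Re}\sum\bar a_mb_m$.

#### A.3.1 A Nearly Interpolable Cycle

**Lemma 4.** *Let $N\ge3$. There are $c_1,C_3>0$ with the following property. For every large odd $T$, there are a unitary map $U$ on $\mathbb C^{(T-1)/2}$ with $U^{NT}=I$, and vectors $w_j=U^jw_0$, $r_j=\sum_{i=0}^{N-1}w_{j-i}$, such that $\|w_j\|^2\le1/2$ and $\|r_j\|^2\le N/T$. Moreover, whenever $0\le\sigma\le c_1/T$ and $i\equiv j\pmod N$,*

$$\frac1{4T}\le-\langle r_j+\sigma w_j,w_j\rangle\le\frac1T,\qquad \langle r_j+\sigma w_j,w_j-w_i\rangle\le C_3T^{-1-\alpha}. \tag{12}$$

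*Proof.* For $1\le m<T/2$, put

$$\theta_m=\frac{2\pi m}T,\qquad\omega_m=\frac{\theta_m+2\pi(N-1)}N,\qquad S_m=S(e^{-\mathrm i\omega_m}),\qquad b_m=\frac{\rho_m}{T|S_m|}.$$

We have $2m/T\le\sin(\theta_m/2)\le|S_m|\le N$, so $b_m\le\rho_m/(2m)$. Take $U=\operatorname{diag}(e^{\mathrm i\omega_m})$ and $w_0=(\sqrt{b_m})_m$. The $m$-th coordinate of $r_j$ is $S_m$ times that of $w_j$. The two norm bounds follow.

By (7), $-\bar S_m$ has argument $\frac\pi N+\frac{N-1}{2N}\theta_m$. For an integer $t$, write $\xi=e^{2\pi\mathrm it/T}=e^{\mathrm i\varphi}$ with $0\le\varphi<2\pi$. Then

$$\begin{aligned}-T\langle r_j,w_{j+Nt}\rangle&=\sum_{m<T/2}\rho_m\cos\Big(\theta_mt+\frac\pi N+\frac{N-1}{2N}\theta_m\Big)\\&=\cos\frac\pi N-\operatorname{Re}\big[e^{\mathrm i\pi/N}(1-\xi)^\alpha\big]+O(T^{-\alpha}).\end{aligned} \tag{13}$$

The second line uses (5). Its error is at most $\sum_{m<T/2}\rho_m\theta_m+\sum_{m>T/2}\rho_m\le CT^{-\alpha}$, uniformly in $t$.

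Taking $t=0$, and using $\cos(\pi/N)\ge1/2$, proves the first part of (12) when $c_1\le1/8$ and $T$ is large.

For the second part, use $1-\xi=2\sin(\varphi/2)e^{\mathrm i(\varphi-\pi)/2}$ and $\pi/N=(1-\alpha)\pi/2$ to get

$$\operatorname{Re}\big[e^{\mathrm i\pi/N}(1-\xi)^\alpha\big]=|1-\xi|^\alpha\sin\big(\alpha(\pi-\varphi/2)\big)\ge\frac\alpha2|1-\xi|^{1+\alpha}.$$

By (13),

$$T\langle r_j,w_j-w_{j+Nt}\rangle\le-\frac\alpha2|1-\xi|^{1+\alpha}+CT^{-\alpha}.$$

On the other hand,

$$\langle w_j,w_j-w_{j+Nt}\rangle=\frac12\sum_mb_m|1-\xi^m|^2\le\sum_{m\ge1}\frac{\min\{1,m^2|1-\xi|^2\}}{m^{2+\alpha}}\le C|1-\xi|^{1+\alpha},$$

where the last sum is split at $m=1/|1-\xi|$ and $\alpha<1$ is used. For sufficiently small $c_1$, these two estimates prove the second part of (12). ∎

#### A.3.2 Proof of Theorem 2

By scaling, take $L=1$. In (a) it is enough to treat one value of $R$ that depends only on $N$.

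For $N=2$, take scalar blocks, $A_n=0$, $\mathbf y=0$, $g_n(x)=\sigma x^2/2$, the identity module, and $\|\mathfrak X^0\|=1$. Then $\Delta^k=\frac\sigma2(1+\gamma\sigma)^{-2k}$. The choices $\sigma=1/k$ and $\sigma=1/\kappa$ give (a) and (b). From now on let $N\ge3$, and take the vectors of Lemma 4.

**Step 1: Parameters.** Put $\delta=2C_3T^{-1-\alpha}$ and $c_0=\min\{c_1,1/(256N^2)\}$. We use two settings:

$$\text{(I)}\ \ \sigma=0,\ h=1,\ \beta=\delta;\qquad\quad\text{(II)}\ \ \sigma=c_0/T,\ h=\sqrt{\delta/\sigma},\ \beta=\sqrt{\delta\sigma}.$$

Let $\varepsilon=\beta+\sigma h$. For large $T$, both settings satisfy $\beta h=\delta$, $h\le1$ and $T\varepsilon^2\le4c_0\delta$.

Choose any $\lambda>0$ with $1\le\lambda^{-2}\le1+16T\varepsilon^2$, and put $\tilde r_j=\sum_{i=0}^{N-1}\lambda^{-i}w_{j-i}$. For large $T$,

$$\|\tilde r_j-r_j\|\le N(\lambda^{-N}-1)\le16N^2T\varepsilon^2\le\delta/4. \tag{14}$$

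**Step 2: The instance.** Each block lies in $\mathbb C^{(T-1)/2}\times\mathbb R^T$. Let $A_n(w,s)=w$ and $\mathbf y=0$. Let $s_j\in\mathbb R^T$ be the coordinate vector with index $\lceil j/N\rceil$ modulo $T$. Define points and slopes, both of period $NT$, by

$$p_j=(w_j,\,hs_j),\qquad a_j=(-\tilde r_j-\sigma w_j,\ \beta s_j).$$

Since $U$ is unitary, $D=\langle a_j,p_j\rangle$ does not depend on $j$. By (12) and (14), $1/(4T)\le D\le2/T$ for large $T$.

If $i\equiv j$ modulo $N$ but not modulo $NT$, then $s_i\perp s_j$. In that case (12) and (14) give

$$\langle a_j,p_j-p_i\rangle\ge-\delta/2-\delta/2+\beta h=0 .$$

Thus $\langle a_j,p_i\rangle\le D$ whenever $i\equiv j\pmod N$. Define

$$\nu_n(x)=\max\Big\{\frac D2\|x\|,\ \max_{i\equiv n\ (\mathrm{mod}\ N)}\langle a_i,x\rangle\Big\},\qquad g_n(x)=\frac\sigma2\|x\|^2+\frac{\nu_n(x)^2}{2D}.$$

These priors are finite, semi-algebraic and homogeneous of degree two. They are convex, and $\sigma$-strongly convex in setting (II). Also $\Psi(\mathfrak X)\ge\|\mathfrak X\|^2/(32T)$, so $0$ is the unique minimizer.

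For large $T$ and $0\le t\le\varepsilon$, the point $p_j+t(0,s_j)$ has norm at most $2$. Therefore

$$\nu_j\big(p_j+t(0,s_j)\big)=D+\beta t, \tag{15}$$

with the maximum attained by $a_j$. In particular, $\sigma p_j+a_j=(-\tilde r_j,\varepsilon s_j)$ belongs to $\partial g_j(p_j)$.

**Step 3: The trajectory.** Prescribe $x_j=\lambda^jp_j$ for $j\ge1-N$. The residual of the state $X_j$ is $\lambda^j\tilde r_j$. By homogeneity,

$$e_j:=\lambda^j\varepsilon\,(0,s_j)\in\partial_j\Psi(X_j). \tag{16}$$

Neither $\|\tilde r_j\|$ nor $g_j(p_j)=\frac\sigma2\|p_j\|^2+\frac D2$ depends on $j$. Hence

$$\Psi_j=\lambda^{2j}\Psi_0,\qquad\frac1{8T}\le\Psi_0\le\frac CT. \tag{17}$$

The initial sublevel set therefore lies in a ball whose radius $R_0$ depends only on $N$.

**Step 4: The module.** Now take $\lambda^{-2}=1+16T\varepsilon^2$. Let $\Pi$ be the cyclic shift with $\Pi s_j=s_{j+N}$. Use in every block the linear module

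$$\mathcal A(w,s)=\lambda^N\big(U^Nw,\ (1+\gamma\varepsilon/h)\,\Pi s\big).$$

It maps $x_{j-N}$ to $u_j=x_j+\gamma e_j$. By (15) and (17), for large $T$ the objective at this proposal is

$$\lambda^{2j}\Big[\Psi_0+\gamma\varepsilon^2\Big(1+\frac{\gamma\sigma}2+\frac{\gamma\beta^2}{2D}\Big)\Big]\le\lambda^{2j}(\Psi_0+2\varepsilon^2)\le\lambda^{2j-2}\Psi_0=\Psi_{j-1}.$$

So the proposal is accepted. Since $A_je_j=0$, the argument of the proximal map in Algorithm 1 is $x_j+\gamma(e_j-\nabla_jf(X_j))$. By (16), this lies in $x_j+\gamma\partial g_j(x_j)$, so the refinement returns $x_j$. By induction, Algorithm 1 follows the prescribed trajectory.

**Step 5: The rates.** By (17), $\Delta^k\ge\Delta^0\exp(-16NkT\varepsilon^2)$.

In setting (I), $T\varepsilon^2\le CT^{-1-2\alpha}$. Take the smallest sufficiently large odd $T\ge k^{1/(1+2\alpha)}$. Then $\Delta^k\ge c/T\ge ck^{-1/(1+2\alpha)}$, which proves (a).

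In setting (II), $T\varepsilon^2\le CT^{-1-\alpha}$. Take the largest odd $T\le c_0\kappa$. The priors are then $(1/\kappa)$-strongly convex, and (b) follows. ∎

#### A.3.3 Proof of Proposition 1

Let $U$ be the rotation of $\mathbb R^2$ by $\omega=7\pi/12$. Let $w_j=U^jw_0$ with $\|w_0\|=1$, and put

$$r_j=w_j+w_{j-1}+w_{j-2}=(1+2\cos\omega)\,w_{j-1}.$$

Then $\langle r_j,w_j\rangle=(1+2\cos\omega)\cos\omega<0$. Hence the matrices

$$H_j=I-\frac{r_jr_j^\top}{\|r_j\|^2}-\frac{w_jw_j^\top}{\langle r_j,w_j\rangle}=U^jH_0U^{-j}$$

are positive definite, and $H_j^{-1}w_j=-r_j$. Fix $0<a<b$ with $aI\prec H_0\prec bI$.

A block is a pair $(w,H)$, where $w\in\mathbb R^2$ and $H$ is a symmetric $2\times2$ matrix with the Frobenius norm. Let $A_n=A$ with $A(w,H)=w$, and let $\mathbf y=0$. Put

$$g_n(w,H)=\tfrac12w^\top H^{-1}w\quad\text{if }aI\preceq H\preceq bI,$$

and $g_n=+\infty$ otherwise. This prior is convex, because $\frac12w^\top H^{-1}w=\sup_p\{p^\top w-\frac12p^\top Hp\}$. The objective is coercive and semi-algebraic.

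Its minimizers are the feasible states whose three $w$-components vanish. If $d$ is the distance to this set, then $d^2/(2b)\le\Psi\le d\cdot\operatorname{dist}(0,\partial\Psi)$ at every point that has a subgradient. This gives (2) with $\sigma=1/(4b)$.

Prescribe $x_j=(\lambda_jw_j,H_j)$, where $\lambda_j=\tau t^{-1/2}$, $t=j+j_0$ and $0<\tau\le1$. In the rest of this proof, constants may depend on $\gamma$ and on the instance, but not on $\tau$, $j$ or large $j_0$. The partial gradient of $\Psi$ at $X_j$ in the updated block is

$$e_j=\Big(\sum_{i=0}^2(\lambda_{j-i}-\lambda_j)w_{j-i},\ -\tfrac12\lambda_j^2r_jr_j^\top\Big),\qquad\|e_j\|^2\le C(\tau^2t^{-3}+\tau^4t^{-2}).$$

The value $\Psi_j$ is a fixed quadratic form in $(\lambda_j,\lambda_{j-1},\lambda_{j-2})$ that is positive at $(1,1,1)$. Thus $\Psi_j=\tau^2F(1/t)$, where $F$ is analytic near $0$, $F(0)=0$ and $F'(0)>0$. For large $j_0$, it follows that $\Psi_{j-1}-\Psi_j\ge c\tau^2t^{-2}$.

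At the state $X_{j-1}$, let the module propose

$$u_j=x_j+\gamma(I-\gamma A^\top A)^{-1}e_j .$$

These states are distinct, so fixed maps can produce all the proposals. The gradient step from $u_j$ gives $x_j+\gamma\nabla g_j(x_j)$, so the refinement returns $x_j$.

The Hessian of $\Psi$ is uniformly bounded on balls of a fixed radius about the states $X_j$. For large $j_0$, the objective at the proposal is therefore at most $\Psi_j+C\|e_j\|^2$. If $\tau$ is small and $j_0$ is large, this is at most $\Psi_{j-1}$ for every $j\ge1$. All proposals are then accepted, and $\Delta^k=\Theta(1/k)$.

Finally, $r_j$ is not parallel to $w_j$, so $H_j$ is not a multiple of $I$. Since $U^3$ is the rotation by $7\pi/4$, the norm $\|H_{j+3}-H_j\|$ is a positive constant. So the iterates do not converge. ∎

### A.4 Error Control and Inexact Minimization

#### A.4.1 Proof of Proposition 2

We use the normalization of Sec. A.1. Following the treatment of exact block minimization in [3], we bound the changes of the residual by the decrease of the objective.

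If (3) accepts a proposal, then $\langle e,x_{j-N}-v_j\rangle\ge(\mu-\vartheta)\|x_{j-N}-v_j\|^2\ge0$. By (6),

$$\Psi_{j-1}-\Psi(V_j)\ge\tfrac12\|A_j(x_{j-N}-v_j)\|^2 .$$

This also holds after a rejection. Together with Lemma 1, it gives

$$\|e_j\|^2\le\Psi_{j-1}-\Psi_j,\qquad\|r_j-r_{j-1}\|^2\le4(\Psi_{j-1}-\Psi_j).$$

Let $J=N(k+1)$. The vectors $e_j+A_j^\top(r_J-r_j)$, for $J-N<j\le J$, are the blocks of an element of $\partial\Psi(X_J)$. Hence

$$\operatorname{dist}(0,\partial\Psi(\mathfrak X^{k+1}))^2\le C(\Delta^k-\Delta^{k+1}).$$

Under (2), this is the asserted linear rate. In general, convexity gives $(\Delta^{k+1})^2\le CR^2(\Delta^k-\Delta^{k+1})$. So the gap falls from $2D$ to $D$ within $1+CR^2/D$ sweeps. The proof of (11) applies unchanged, and summing over dyadic $D$ gives $\Delta^k\le CR^2/k$. ∎

#### A.4.2 Proof of Corollary 1

Scale so that $L=1$, and center the problem as in Sec. A.1. Lemma 3 applies with $\|e_j\|\le\varepsilon$.

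For (a), divide (8) by $J$ and let $J\to\infty$. This gives $E\le C(\eta^{-\alpha}R\varepsilon+\eta R^2)$, and we take $\eta=(\varepsilon/R)^{1/(1+\alpha)}$. For (b), use the second choice of $\epsilon_j$ and take $\eta=\sigma/(4C_1)$. Absorbing the last term of (8) as before gives $E\le C\sigma^{-1-\alpha}\varepsilon^2$.

For sharpness when $N\ge3$, use Steps 1–3 of Sec. A.3.2 with $\lambda=1$. By (16) and (17), the resulting periodic sequence satisfies (4) and has constant gap at least $1/(8T)$.

- In setting (I), the radius is at most $R_0$ and the tolerance is $2C_3T^{-1-\alpha}$. After scaling to $R=R_0$, take the smallest admissible $T$ that meets the prescribed tolerance. This attains (a).
- In setting (II), $\varepsilon^2/\sigma=4\delta$, so the gap is at least $cT^\alpha\varepsilon^2/\sigma$. Take the largest odd $T\le c_0\kappa$, and rescale the iterates to the prescribed tolerance. This attains (b).

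For $N=2$, take $A_n=0$, $\mathbf y=0$, $g_n(x)=\sigma x^2/2$, and the constant state $(\varepsilon/\sigma,0)$. Its gap is $\varepsilon^2/(2\sigma)$. This attains (b), and it attains (a) when $\sigma=\varepsilon/R$. ∎
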